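# A NOTE ON THE AMOUNT OF RANDOMNESS NEEDED FOR SMOOTHNESS IN TWO-STAGE STOCHASTIC NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

A density of the random right-hand side is the standard sufficient condition for differentiability of the expected optimal value of a convex second-stage problem. We ask the converse question. How thin can a bounded additive noise in $l$ right-hand sides be, if it is to give an $\alpha$-Hölder gradient for every convex second-stage problem with $n$ variables? The problems considered have a compact decision set and are feasible near the support of the noise.

We prove that the least possible Hausdorff dimension of the support is exactly $\alpha\min(n,l)$, for all $0<\alpha\le1$. For a Lipschitz gradient, a density is necessary if and only if $n\ge l$, and it must then belong to $L^{l/(l-1)}$. If $n<l$, a single noise of dimension $n$ makes all these expected values twice continuously differentiable, and densities of the $(n+1)$-dimensional marginals suffice for the classical gradient formula.

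## 1. INTRODUCTION

Kaňková [5], extending the linear theory in Kall [4], proved that the optimized function of a two-stage convex problem is differentiable, and expressed its gradient by the expected Kuhn–Tucker vector. Her probabilistic assumption is that the whole vector of right-hand sides has a conditional density. We investigate how much of this assumption is necessary.

For mere differentiability, Zajíček's theorem [11] shows that it is enough for the distribution to vanish on hypersurfaces given by differences of convex functions. Sufficient conditions for a Lipschitz gradient in the linear case are given by Römisch and Schultz [7]. The covering estimate of Carlier, Delalande and Mérigot [2] yields an $\alpha$-Hölder gradient if balls of radius $r$ have probability $O(r^s)$ for some $s>l-1+\alpha$. Lower bounds in randomized smoothing [3], [6] concern the size of the Lipschitz constant of the gradient. We know of no earlier result which derives a density from smoothness of the expected recourse, or determines the least dimension of the noise.

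Let $E_n$ denote the $n$-dimensional Euclidean space. A *program with $n$ variables* consists of a non-empty compact convex set $X\subset E_n$, a concave function $f_0$ and convex functions $f_1,\dots,f_l$, all real valued on $E_n$. We set

$$K(y)=\{x\in X: f_i(x)\le y_i,\ i=1,\dots,l\},\qquad \varphi(y)=\sup\{f_0(x):x\in K(y)\}.$$

The function $\varphi$ is finite, concave and nondecreasing on the open convex set $D=\operatorname{int}\{y:K(y)\ne\emptyset\}$.

Throughout, $\xi$ is a bounded random vector in $E_l$ with distribution $\mu$. A program is *admissible* if $\operatorname{supp}\mu\subset D$. Then

$$F(u)=\mathsf E\,\varphi(u+\xi)$$

is finite and concave near $u=0$. Other points $u$ are reduced to $0$ by adding constants to the $f_i$.

**Definition 1.** Let $0<\alpha\le1$. The distribution $\mu$ is *$(n,\alpha)$-smoothing* if, for every admissible program with $n$ variables, $F$ has an $\alpha$-Hölder gradient in a neighbourhood of $0$. The neighbourhood and the Hölder constant may depend on the program.

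Put

$$d=\min(n,l).$$

Theorem 1 shows that an $(n,\alpha)$-smoothing distribution has dimension at least $\alpha d$, and that its $d$-dimensional marginals have densities if $\alpha=1$. Theorem 2 shows that the dimension $\alpha d$ is attained. Theorem 3 gives sufficient conditions that are easy to verify.

Two ideas come from other areas. The mass transportation argument in Theorem 1 goes back to Gromov's proof of the isoperimetric inequality, and we use it in the form underlying Serre's inequality [8]. Constructing a random measure scale by scale, under the control of nets and large deviation bounds, is a method used by Shmerkin and Suomala [9] for neighbourhoods of lines and convex curves.

## 2. SOME AUXILIARY ASSERTIONS

We write $B(y,r)$ for closed balls, $e_i$ for the coordinate vectors, and $y_J$ for the subvector of $y$ with indices in $J$. We fix a smooth even probability density $\chi$, supported in $B(0,1)$, with $\chi(0)>0$. The density $\chi_r$ is its rescaling to $B(0,r)$. Positive constants $C,c$ depend only on $n,l,\alpha,\chi$ and may change from line to line. For a measure or density $\nu$ let

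$$T_\nu g(u)=\int g(u+y)\,\nu(dy),\qquad \delta_tg(y)=2g(y)-g(y+t)-g(y-t).$$

If $g$ is concave and $v$ is a supergradient at $y$, then $0\le g(y)+\langle v,t\rangle-g(y+t)\le\delta_tg(y)$. We use two standard consequences. The function $g$ is differentiable at $y$ if and only if $\delta_tg(y)=o(|t|)$. It has a locally $\alpha$-Hölder gradient if and only if $\delta_tg=O(|t|^{1+\alpha})$ locally uniformly.

Since $\delta_t\varphi\ge0$, dominated convergence applied to directional derivatives shows that $F$ is differentiable at $u$ exactly when $\varphi$ is almost surely differentiable at $u+\xi$. In that case

$$\nabla F(u)=\mathsf E\,v(u+\xi),\tag{1}$$

where $v(y)=\nabla\varphi(y)$ is the Kuhn–Tucker vector [5, Lemma 4].

We need two published results.

**(A)** (Bronshtein [1].) The concave functions on a fixed cube in $E_d$, with fixed bounds on their absolute values and Lipschitz constants, have an $s$-net in the supremum norm of cardinality $\exp(O(s^{-d/2}))$, $0<s\le1$.

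**(B)** (Brenier and McCann, see [10, Theorems 2.12 and 4.8].) Let $w$ be a compactly supported probability density on $E_d$. There is a convex 1-Lipschitz function $\Phi$ on $E_d$ whose gradient maps $w$ to the uniform distribution on the unit ball. Its Alexandrov Hessian satisfies $\det\nabla^2\Phi=\omega_dw$ almost everywhere on $\{w>0\}$, where $\omega_d$ is the volume of the ball.

**Definition 2.** A vector is *$d$-sparse* if it has at most $d$ non-zero components. The class $\mathcal V(L)$ consists of the functions

$$g(y)=\min_{(v,b)\in A}\,(\langle v,y\rangle+b),\qquad y\in E_l,\tag{2}$$

where $A$ is a non-empty compact set of pairs in which $v$ is $d$-sparse and $|v|\le L$.

**Lemma 1.** a) For every admissible program, $\varphi$ coincides near $\operatorname{supp}\mu$ with a function from some $\mathcal V(L)$.

b) Let $|I|\le n$, and let $g$ be a concave Lipschitz function of $y_I$. There is an admissible program for which $\varphi(y)-g(y_I)$ is linear near $\operatorname{supp}\mu$.

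**Proof.** a) Let $v$ be a supergradient of $\varphi$ at $y\in D$, so that $v\ge0$, and let $x$ be optimal for $y$. If $f_i(x)<y_i$, then $\varphi(y-te_i)=\varphi(y)$ for small $t>0$, and so $v_i=0$. Writing $f_J=(f_i)_{i\in J}$, we obtain

$$v_i\neq0\ \text{ for all } i\in J\quad\Longrightarrow\quad y_J=f_J(x).\tag{3}$$

The set $f_J(X)$ has Hausdorff dimension at most $n$, because $f_J$ is Lipschitz on $X$. Hence $\nabla\varphi(y)$ exists and is $d$-sparse for almost every $y\in D$. Choose a bounded open set $O\supset\operatorname{supp}\mu$ with closure in $D$. Take for $A$ the closure of the set of coefficients of the tangent affine functions at such points of $O$.

b) After adding a linear function, we may assume that $g$ is nondecreasing. We may also assume $I=\{1,\dots,m\}$. For large $R$ take $X=[-R,R]^n$, $f_0(x)=g(x_I)$, $f_i(x)=x_i$ for $i\in I$, and $f_i=-R$ otherwise. Then $\varphi(y)=g(y_I)$ on $(-R,R)^l$. □

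**Lemma 2.** Let $l>n$, and let $O$ be a bounded open convex set with closure in $D$. There are concave Lipschitz functions $\varphi_J$ on $E_{n+1}$, indexed by the sets $J$ of $n+1$ indices, such that $\sum_J\varphi_J(y_J)-\varphi(y)$ is concave on $O$.

**Proof.** First let $X$ and all $f_i$ be polyhedral. On $O$, the function $\varphi$ is then the minimum of finitely many affine functions, each equal to $\varphi$ on a full-dimensional cell in $O$. Let $\varphi_J$ be the minimum of those whose slopes are supported in $J$, or $0$ if there are none.

Suppose that two cells share a facet in $O$, and let $J_0$ be the union of the supports of their slopes. By (3), the projection of the facet to the coordinates $J_0$ lies in $f_{J_0}(X)$. This projection has dimension at least $|J_0|-1$, so $|J_0|\le n+1$. For $J\supset J_0$ we have $\varphi_J=\varphi$ on both cells.

Thus $\sum_J\varphi_J-\varphi$ is locally concave outside finitely many affine subspaces of codimension two. It is concave on segments avoiding these subspaces, and by continuity on all of $O$.

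In the general case, approximate $X$ from outside by polytopes. Approximate $f_0$ from above and the other $f_i$ from below by polyhedral functions, uniformly on bounded sets. By compactness the value functions converge to $\varphi$ on $D$. They are uniformly bounded on $D$, hence uniformly Lipschitz on $O$. The corresponding $\varphi_J$ have the same Lipschitz bound. We normalize them by $\varphi_J(0)=0$ and pass to a convergent subsequence. □

The remaining lemmas prepare the construction in Theorem 2. Let $g\in\mathcal V(1)$ be given with a representation (2). Call a pair of $A$ *active* if it attains the minimum at some point of $B(y,2r)$. Let $V(y,r)$ be the set of slopes of the active pairs, and let $\theta(y,r)=\operatorname{diam}V(y,r)$. For a finitely supported probability measure $\nu$ put

$$\Theta(\nu,r)=\sup_g\int\theta(y,r)\,\nu(dy),\qquad M(\nu,r)=\sup_g\,\sup_u\|\nabla^2T_{\nu*\chi_r}g(u)\|.$$

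The suprema are over $\mathcal V(1)$, with all representations. This class is invariant under translations, and $\Theta$ is nondecreasing in $r$.

Put $L_0=1+\sqrt l$ and $\mathcal G=\{g\in\mathcal V(L_0):g(0)=0\}$. The next lemma says that sparsity survives magnification.

**Lemma 3.** For $g\in\mathcal V(1)$, $y\in E_l$ and $r>0$ there are $w\in E_l$ and $\tilde g_y\in\mathcal G$ such that

$$g(y+rz)=g(y)+r\langle w,z\rangle+r\,\theta(y,r)\,\tilde g_y(z),\qquad |z|\le2.\tag{4}$$

**Proof.** On $B(y,2r)$, the function $g$ is the minimum over the compact set of active pairs. If $\theta=\theta(y,r)=0$, it is affine there, and we take $\tilde g_y=0$.

Otherwise fix $v^0\in V(y,r)$. Let $w_i=v_i^0$ if $|v_i^0|>\theta$, and $w_i=0$ if not. Every $v\in V(y,r)$ has $v_i\ne0$ whenever $w_i\ne0$. So $v-w$ is $d$-sparse, and $|v-w|\le L_0\theta$. Thus (4) holds with a function $\tilde g_y$ whose slopes are $(v-w)/\theta$. □

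**Lemma 4.** $c\,rM(\nu,r)\le\Theta(\nu,r)\le C\,rM(\nu,r)$.

A related estimate of the oscillation of the gradient appears in [2].

**Proof.** By (4), $\|\nabla^2T_{\chi_r}g(y)\|\le C\theta(y,r)/r$, which gives the first inequality. For the second it is enough to integrate the inequality

$$\theta(y,r)\le\frac4r\sum_{i=1}^l\delta_{Rre_i}(T_{\chi_r}g)(y),\qquad R=4l^{3/2},\tag{5}$$

with respect to $\nu$.

To prove (5), rescale to $y=0$, $r=1$. Subtract $g$ from a supporting affine function at $0$. This gives a convex function $\psi\ge0$ with $\psi(0)=0$. Let $S=\sum_i[\psi(Re_i)+\psi(-Re_i)]$. The convex hull of the points $\pm Re_i$ contains $B(0,4l)$, so $\psi(z)\le S|z|/(4l)$ on this ball.

Hence $T_\chi\psi(0)\le S/(4l)$, while $T_\chi\psi\ge\psi$ by Jensen's inequality. The sum in (5) is therefore at least $S/2$. Also $0\le\psi\le S$ on $B(0,3)$. So the subgradients of $\psi$ on $B(0,2)$ have norm at most $S$, and $\theta\le2S$. □

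If $d\ge2$, put $\mathcal H=\mathcal G$. If $d=1$, let $\mathcal H$ consist of those members of $\mathcal G$ which are given by at most $l+1$ pairs or depend on one coordinate only. An *$r$-box* is a set $\{y:|y_i-a|\le r,\ |y_j-a'|\le r\}$ with $i\ne j$.

**Lemma 5.** Let $k$ be a sufficiently large integer, $\lambda=2^{-k}$ and $N_k=k^{2d+6}2^{dk}$. There are $N_k$ points of $B(0,1)$ whose empirical measure $\pi_k$ has the following properties.

a) The linear operator $\Lambda g=\nabla^2T_{\pi_k*\chi_\lambda}g(0)-\nabla^2T_\chi g(0)$ satisfies $\|\Lambda g\|\le Ck^{-2}$ for all $g\in\mathcal H$.

b) If $d=1$, every $\lambda$-box has $\pi_k$-measure at most $C/N_k$.

**Proof.** Take $N=N_k$ independent copies of a vector $Z$ with density $\chi$. We show that both properties hold with probability tending to one.

*Nets.* On $[-2,2]$, a concave $L_0$-Lipschitz function of $z_i$ is an affine function plus an integral of the functions $\min(0,s-z_i)$ against a measure of mass at most $2L_0$. So for $d=1$ it suffices to treat functions given by at most $l+1$ pairs, and in this proof $\mathcal H$ denotes that subclass. On $B(0,2)$ it is described by finitely many bounded parameters. It therefore has $s$-nets of logarithmic cardinality at most $C\log(2/s)$.

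For $d\ge2$, group the pairs in (2) by their supports. On $B(0,2)$, each $g\in\mathcal G$ is then a minimum of at most $\binom ld$ concave $L_0$-Lipschitz functions of $d$ variables. These are nonnegative at $0$ and may be truncated from above at $2L_0$. By (A), $\mathcal H$ has $s$-nets on $B(0,2)$ of logarithmic cardinality at most $Cs^{-d/2}$. In both cases the nets can be chosen inside $\mathcal H$.

*Reduction to averages.* Fix one of the vectors $e=e_i+e_j$, $i\le j$. The second derivatives in these directions determine the Hessian. Put $G_g=-\partial_e^2T_{\chi_\lambda}g$. On $B(0,1)$,

$$0\le G_g\le C\lambda^{-1},\qquad |G_g-G_{g'}|\le C\lambda^{-2}\sup_{B(0,2)}|g-g'|.$$

The second and third derivatives of $T_\chi g$ are bounded by $C$, so

$$\mathsf EG_g(Z)=-\partial_e^2T_\chi g(0)+O(\lambda)\le C.$$

It remains to compare $\int G_g\,d\pi_k$ with $\mathsf EG_g(Z)$.

*Layers.* Put $\tau_0(x)=\min(x,1)$ and $\tau_m(x)=\min(x,2^m)-\min(x,2^{m-1})$ for $m\ge1$. Then $G_g=\sum_{0\le m\le k+C}\tau_m(G_g)$. We use coarser nets for higher layers.

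Let $\gamma=k^{-3}$. Choose a net $\mathcal H_m\subset\mathcal H$ of accuracy $c\gamma2^m\lambda^2$, so that every $g\in\mathcal H$ has some $g_m\in\mathcal H_m$ with $|G_g-G_{g_m}|\le\gamma2^m$ on $B(0,1)$. Its logarithmic cardinality is at most $Ck^{3d/2}2^{dk-md/2}$ if $d\ge2$, and at most $Ck$ if $d=1$. In both cases

$$\log|\mathcal H_m|\le Ck^{2d-1}2^{dk-m}.\tag{6}$$

Moreover,

$$|\tau_m(G_g)-\tau_m(G_{g_m})|\le\gamma+4\gamma\min(G_{g_m},2^m).\tag{7}$$

Indeed, the left-hand side is at most $\gamma2^m$, and for $m\ge1$ it vanishes unless $G_{g_m}\ge2^{m-2}$.

Let $W$ be any of the functions $\tau_m(G_{g'})$ or $\min(G_{g'},2^m)$ with $g'\in\mathcal H_m$. Then $0\le W\le2^m$ and $\mathsf EW(Z)\le C$, so the variance of $W(Z)$ is at most $C2^m$. Bernstein's inequality gives

$$P\Big\{\Big|\int W\,d\pi_k-\mathsf EW(Z)\Big|>\gamma\Big\}\le2\exp(-cN\gamma^22^{-m})=2\exp(-ck^{2d}2^{dk-m}).$$

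By (6), the sum of these probabilities over all $e$, $m$ and $W$ is at most $Ck\exp(-ck^2)$. If none of these events occurs, (7) shows that the empirical and true means of $\tau_m(G_g)$ differ by at most $C\gamma$ for every $g\in\mathcal H$. Summing over $m$ proves a).

For b), divide each two-dimensional coordinate plane into squares of side $\lambda$. The probability that some square receives the projections of three sample points is at most $C\lambda^{-2}(N\lambda^2)^3=Ck^{24}2^{-k}$. The projection of a $\lambda$-box to its plane meets a bounded number of squares. □

For $d=1$ the class $\mathcal H$ is smaller than $\mathcal G$. We show that it still describes $g$ near most points. If $d=1$ and $l\ge2$, let $\beta(\nu,r)$ be the supremum of the $\nu$-measures of $r$-boxes. In all other cases put $\beta(\nu,r)=0$.

**Lemma 6.** Let $d=1$, $g\in\mathcal V(1)$, $r>0$ and $0<\varepsilon\le1$. There is a set $Y\subset E_l$ such that

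a) for $y\notin Y$, the function $\tilde g_y$ is within $2\varepsilon$ of a member of $\mathcal H$ on $B(0,2)$;

b) $\int_Y\theta(y,r)\,\nu(dy)\le C\varepsilon^{-2}\beta(\nu,r)$ for every finitely supported probability measure $\nu$.

**Proof.** Let $Y$ consist of the points at which $\theta=\theta(y,r)>0$ and $V=V(y,r)$ contains vectors $se_i$, $s'e_i$, $te_j$ with

$$i\ne j,\qquad s'-s\ge\varepsilon\theta,\qquad |t|\ge\varepsilon\theta.$$

a) If $V$ lies on one coordinate axis, then $\tilde g_y\in\mathcal H$. Otherwise every $v\in V$ is orthogonal to some member of $V$, so $|v|\le\theta$. Then $w=0$ in Lemma 3, and the slopes of $\tilde g_y$ are $v/\theta$.

If these slopes vary by less than $\varepsilon$ on every axis, replace the slopes on each axis by one of them. If they vary by at least $\varepsilon$ on some axis, the slopes on the other axes have norm less than $\varepsilon$, because $y\notin Y$. We then replace those by zero. Either operation gives a member of $\mathcal H$ and changes the function by at most $2\varepsilon$ on $B(0,2)$.

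b) Fix $\tau\in\{2,1,\frac12,\dots\}$ and consider the points of $Y$ with $\tau/2<\theta\le\tau$. As above, $|s|,|s'|,|t|\le\tau$. The interval $(s,s')$ contains an integer multiple $a$ of $\varepsilon\tau/2$. Classify the points by $i$, $j$, $a$ and the sign of $t$. There are at most $C/\varepsilon$ classes.

Let $y,\bar y$ belong to one class, and mark the data of $\bar y$ by bars. Monotonicity of supergradients gives

$$\langle v-\bar v,y-\bar y\rangle\le4r|v-\bar v|\qquad\text{for } v\in V(y,r),\ \bar v\in V(\bar y,r).$$

Take $v=s'e_i$ and $\bar v=\bar se_i$. Since $s'>a>\bar s$, we get $y_i-\bar y_i\le4r$, and by symmetry $|y_i-\bar y_i|\le4r$.

Next take $v=te_j$ and $\bar v=\bar se_i$. We get $t(y_j-\bar y_j)\le12r\tau$, and by symmetry $\bar t(\bar y_j-y_j)\le12r\tau$. Since $t$ and $\bar t$ have the same sign, $|y_j-\bar y_j|\le24r/\varepsilon$.

Each class is thus covered by $C/\varepsilon$ $r$-boxes. The points considered contribute at most $C\tau\varepsilon^{-2}\beta(\nu,r)$ to the integral, and we sum over $\tau$. □

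Let $\pi_k^r$ be the image of $\pi_k$ under $z\mapsto rz$.

**Lemma 7.** Let $k$ and $\lambda$ be as in Lemma 5, let $r>0$, and let $\nu$ be a finitely supported probability measure. For all $g\in\mathcal V(1)$ and $u\in E_l$,

$$\big\|\nabla^2T_{\nu*\pi_k^r*\chi_{\lambda r}}g(u)-\nabla^2T_{\nu*\chi_r}g(u)\big\|\le Ck^{-2}M(\nu,r)+C2^{8k}\,\frac{\beta(\nu,r)}r.$$

**Proof.** By translation we may take $u=0$. The operator $\Lambda$ annihilates affine functions, and $\|\Lambda g\|\le C\lambda^{-2}\sup_{B(0,2)}|g|$. By (4), the difference of the Hessians equals

$$\frac1r\int\theta(y,r)\,\Lambda\tilde g_y\,\nu(dy).$$

For $d\ge2$ the assertion follows from Lemmas 5 and 4.

For $d=1$ apply Lemma 6 with $\varepsilon=\lambda^3$. Outside $Y$ we have $\|\Lambda\tilde g_y\|\le Ck^{-2}+C\lambda\le Ck^{-2}$, and Lemma 4 applies again. On $Y$ we have $\|\Lambda\tilde g_y\|\le C\lambda^{-2}$, so $Y$ contributes at most $C\lambda^{-8}\beta(\nu,r)/r$. □

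## 3. MAIN RESULTS

We begin with the necessary conditions. Put $q=d/(d-1)$, with $q=\infty$ for $d=1$.

**Theorem 1.** Let $\mu$ be $(n,\alpha)$-smoothing, and let $I$ be any set of $d$ indices.

a) The distribution of $\xi_I$ vanishes on all sets of Hausdorff dimension less than $\alpha d$. Consequently, so does $\mu$.

b) If $\alpha=1$, then $\xi_I$ has a density in $L^q(E_d)$. In particular, $\mu$ is absolutely continuous if $n\ge l$.

c) For $d\ge2$, the exponent $q$ in b) cannot be increased.

**Proof.** Let $\bar\mu$ be the distribution of $\xi_I$. For a concave 1-Lipschitz function $g$ on $E_d$ with $g(0)=0$, put

$$S(g)=\sup_{0<|t|\le1}|t|^{-1-\alpha}\int\delta_tg\,d\bar\mu.$$

This is finite by Lemma 1 b) and the hypothesis. In fact $S=\sup_gS(g)<\infty$. Otherwise we could choose $g_j$ with $S(g_j)\ge4^j$. Since all second differences are nonnegative, $g=\sum_{j\ge1}2^{-j}g_j$ would have $S(g)=\infty$.

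Let $0<r\le1$ and $\rho_r=\bar\mu*\chi_r$, where the kernel is now taken on $E_d$. If $\Phi$ is convex and 1-Lipschitz, its Laplacian $\Delta\Phi$ is a nonnegative measure. Since $\Delta\chi_r$ is even and has integral zero,

$$\int\rho_r\,d(\Delta\Phi)=\frac12\iint\delta_t(-\Phi)(y)\,\Delta\chi_r(t)\,\bar\mu(dy)\,dt\le CSr^{\alpha-1}.\tag{8}$$

Let $d\ge2$, and take $\Phi$ from (B) for $w=\rho_r^q/\|\rho_r\|_q^q$. The measure $\Delta\Phi$ dominates the trace of the Alexandrov Hessian. By the arithmetic-geometric mean inequality, this trace is at least $d(\omega_dw)^{1/d}$. Since $1+q/d=q$, the left-hand side of (8) is at least $d\,\omega_d^{1/d}\|\rho_r\|_q$.

For $d=1$, take $\Phi(y)=|y-a|$, for which the left-hand side is $2\rho_r(a)$. In both cases

$$\|\rho_r\|_q\le CSr^{\alpha-1}.\tag{9}$$

If $\alpha=1$, the functions $\rho_r$ are bounded in $L^q$ and converge to $\bar\mu$ as measures when $r\to0$. Since $q>1$, weak* compactness proves b).

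Let $U$ be a union of $m$ balls of radius $r$. By Hölder's inequality and (9),

$$\bar\mu(U)\le\int_{U+B(0,r)}\rho_r\le CSr^{\alpha-1}(mr^d)^{1/d}=CSr^\alpha m^{1/d}.$$

Consider a set of dimension less than $s$, where $s<\alpha d$. For any $k_1$ it can be covered by balls with radii $2^{-k}$, $k\ge k_1$, using at most $2^{ks}$ balls of radius $2^{-k}$. Its measure is at most $CS\sum_{k\ge k_1}2^{-k(\alpha-s/d)}$, which tends to zero as $k_1\to\infty$. Projections do not increase dimension, so a) follows.

For c), let $p>q$ and choose $\kappa>0$ with $d/p\le\kappa<d-1$. The probability density $w$ on $E_l$ proportional to $|y_I|^{-\kappa}\chi(y)$ has an integrable weak gradient. For every $L$-Lipschitz $g$, the Hessian of $T_wg$ is bounded by $L\|\nabla w\|_1$. So $w$ is $(n,1)$-smoothing by Lemma 1 a). Its marginal on the coordinates $I$ is not in $L^p$. □

**Remark.** Nonlinear programs are essential in Theorem 1. For a linear program, $\delta_t\varphi=O(|t|)$, and $\delta_t\varphi$ vanishes at distance more than $|t|$ from finitely many hyperplanes. The uniform distribution on a sphere in $E_l$, $l\ge3$, has one-dimensional projections with bounded densities. It therefore gives a Lipschitz gradient for every admissible linear program, whatever the number of variables.

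**Theorem 2.** For all $n,l\ge1$ and $0<\alpha\le1$ there is an $(n,\alpha)$-smoothing distribution $\mu$ whose compact support has Hausdorff dimension $\alpha\min(n,l)$. For $\alpha=1$ it can be chosen so that $F$ is twice continuously differentiable near $0$ for every admissible program with $n$ variables.

**Proof.** Put $\sigma_k=2^{-k}$ if $\alpha=1$, and $\sigma_k=(k2^{-k})^{1/\alpha}$ if $\alpha<1$. Fix $k_0\ge2$ so large that, for $k>k_0$, Lemma 5 applies and $\sigma_k\le2^{-k}$. For $k\ge k_0$ let

$$r_k=\prod_{k_0<j\le k}\sigma_j,\qquad p_k=\prod_{k_0<j\le k}2^{-j}.$$

Let $Z_k$ be independent vectors with distributions $\pi_k$, and let $\mu$ be the distribution of

$$\xi=\sum_{k>k_0}r_{k-1}Z_k.$$

Denote by $\xi^k$ the partial sum up to the index $k$, with $\xi^{k_0}=0$, and by $\nu_k$ its distribution. Then

$$\nu_k=\nu_{k-1}*\pi_k^{r_{k-1}},\qquad|\xi-\xi^k|\le\tfrac32r_k.$$

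*The dimension.* The support of $\mu$ is covered by $\prod_{k_0<j\le k}N_j$ balls of radius $2r_k$, and

$$\log_2\prod_{k_0<j\le k}N_j=\frac{dk^2}2+O(k\log k),\qquad\log_2\frac1{r_k}=\frac{k^2}{2\alpha}+O(k\log k).$$

So its dimension is at most $\alpha d$. Equality will follow from Theorem 1 once we have shown that $\mu$ is smoothing. By Lemma 1 a), it is enough to study $T_\mu g$ for $g\in\mathcal V(1)$.

*The error at one step.* Write $M_k,\Theta_k,\beta_k$ for the values of $M,\Theta,\beta$ at $(\nu_k,r_k)$. Suppose that $d=1$ and $l\ge2$. If $\xi^k$ lies in a given $r_k$-box, then $\xi^{k-1}$ lies in the concentric $2r_{k-1}$-box, and $Z_k$ lies in a $\sigma_k$-box determined by $\xi^{k-1}$. Lemma 5 b) gives $\beta_k\le Ck^{-8}2^{-k}\beta_{k-1}$.

Thus $\beta_k/p_k$ tends to zero faster than any geometric sequence, and $2^{8k}\beta_{k-1}\le Ck^{-2}p_{k-1}$. In the other cases this is trivial. Lemma 7 now yields

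$$\sup_u\big\|\nabla^2T_{\nu_k*\chi_{2^{-k}r_{k-1}}}g(u)-\nabla^2T_{\nu_{k-1}*\chi_{r_{k-1}}}g(u)\big\|\le\frac C{k^2}\Big(M_{k-1}+\frac{p_{k-1}}{r_{k-1}}\Big).\tag{10}$$

*The case $\alpha=1$.* Here $2^{-k}r_{k-1}=r_k=p_k$. By (10),

$$M_k+1\le(1+Ck^{-2})(M_{k-1}+1),$$

so the sequence $M_k$ is bounded. Using (10) again, the Hessians of $T_{\nu_k*\chi_{r_k}}g$ converge uniformly. The functions themselves converge uniformly to $T_\mu g$. Hence $T_\mu g$ is twice continuously differentiable, with Hessian bounded by $C$.

*The case $\alpha<1$.* The monotonicity of $\Theta$, Lemma 4 and (10) give

$$\Theta_k\le\Theta(\nu_k,2^{-k}r_{k-1})\le C2^{-k}(r_{k-1}M_{k-1}+p_{k-1})\le C2^{-k}(\Theta_{k-1}+p_{k-1}).$$

By induction $\Theta_k\le C^kp_k$. On the other hand,

$$r_{k+1}^\alpha=\frac{(k+1)!}{k_0!}\,2^{-k-1}p_k.$$

The factorial dominates, so $\Theta_k\le Cr_{k+1}^\alpha$.

Given $0<|t|\le\frac12$, choose $k$ with $r_{k+1}<2|t|\le r_k$. The points $\xi\pm t$ lie in $B(\xi^k,2r_k)$. The supergradient inequalities for pairs attaining the minimum at these two points give $\delta_tg(\xi)\le|t|\,\theta(\xi^k,r_k)$. Applying this to the translates of $g$, we obtain

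$$0\le\delta_t(T_\mu g)(u)\le|t|\,\Theta_k\le C|t|^{1+\alpha}\qquad\text{for all }u.$$

Hence $T_\mu g$ has an $\alpha$-Hölder gradient. □

Finally we turn to conditions that can be checked for a given distribution.

**Theorem 3.** Let $l>n$, and let $J$ range over the sets of $n+1$ indices.

a) For every program with $n$ variables there are Lebesgue null sets $R_J\subset E_{n+1}$ such that $\varphi$ is differentiable at each $y\in D$ with $y_J\notin R_J$ for all $J$. Hence, if every $\xi_J$ has a density, (1) holds near $0$ for every admissible program.

b) If every $\xi_J$ has a bounded density, then $\mu$ is $(n,1)$-smoothing.

c) If $l\ge n+2$ and $\mu$ is carried by an affine subspace of dimension $n$, then $F$ is not differentiable at $0$ for some admissible program.

**Proof.** By Lemma 2, for $y,y\pm t\in O$,

$$0\le\delta_t\varphi(y)\le\sum_J\delta_{t_J}\varphi_J(y_J).\tag{11}$$

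Each $\varphi_J$ is differentiable almost everywhere. Exhausting $D$ by countably many sets $O$ proves a).

A concave $L$-Lipschitz function $\psi$ on the line satisfies $\int\delta_s\psi(x)\,dx\le2Ls^2$. Choose $O\supset\operatorname{supp}\mu$ and integrate along lines parallel to $t_J$. Since $\xi_J$ has a bounded density with bounded support, $\mathsf E\,\delta_{t_J}\varphi_J(u_J+\xi_J)=O(|t|^2)$ uniformly in $u$. With (11), this proves b).

For c), consider the vectors $a$ supported in $\{1,\dots,n+2\}$ for which $\langle a,\xi\rangle$ is almost surely constant. They form a space of dimension at least two. We claim that it contains a non-zero vector of one of two types: nonnegative and $n$-sparse, or $(n+1)$-sparse with entries of both signs.

Choose non-zero $a',a''$ in this space with $a'_{n+2}=0$ and $a''_1=0$. If none of $\pm a',\pm a''$ has one of these types, we may assume that all their other entries among the first $n+2$ are positive. Then $a=a''_2a'-a'_2a''$ has $a_1>0$, $a_2=0$ and $a_{n+2}<0$. This proves the claim. Let $\langle a,\xi\rangle=b$ for the vector $a$ so obtained.

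For the first type, apply Lemma 1 b) to $\min(\langle a,y\rangle,b)$.

For the second type, let $J$ contain the support of $a$, and split $a=a^+-a^-$ into positive and negative parts. Identify $E_n$ affinely with the hyperplane $\{(x_i)_{i\in J}:\langle a_J,x\rangle=b\}$, and let $X$ be a large ball in it. Take $f_0(x)=\langle a_J^+,x\rangle$, $f_i(x)=x_i$ for $i\in J$, and large negative constants for the other $f_i$. The hyperplane contains a direction with all components negative, so the program is admissible. We have

$$\varphi(y)\le\min(\langle a^+,y\rangle,\ \langle a^-,y\rangle+b).$$

On $\operatorname{supp}\mu$ both terms equal $\varphi(y)$, as the choice $x=y_J$ shows. Thus $a^+$ and $a^-$ are distinct supergradients of $F$ at $0$. □

**Remark.** In the theorem of [5], the constraints and the objective depend on a further random vector $\eta$, and the right-hand side is a nonlinear function $h(u,\xi)$. Absolute continuity is used there only to ensure that $h(u,\xi)$ avoids the points where the value function is not differentiable. By Theorem 3 a), for compact $X$ and $l>n$, that theorem remains valid if each group of $n+1$ components of $h(u,\xi)$ has a conditional density given $\eta$.

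## 4. CONCLUSION

For bounded additive noise, the least dimension which gives an $\alpha$-Hölder gradient for all admissible convex programs is $\alpha\min(n,l)$. If $n\ge l$, the absolute continuity assumed in [5] becomes necessary as soon as a Lipschitz gradient is required. If $n<l$, it is not necessary even for two continuous derivatives.

Theorem 3 also applies to linear factor models $\xi=Q\zeta$. If $\zeta$ has a bounded, compactly supported density in $E_{n+1}$ and any $n+1$ rows of $Q$ are independent, the gradient is Lipschitz, however large $l$ is. For $l\ge n+2$, no model with $n$ linear factors works for all programs, although the distribution of Theorem 2 does so with dimension $n$. Dimension alone is therefore not a sufficient condition, and we leave open an intrinsic description of all smoothing distributions.
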